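# Learning pairwise graphical models over large alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of learning Markov random fields is best developed for binary variables. For pairwise models of bounded width, with $n$ variables of $k$ symbols each, the best known algorithms use $O(k^4\log(nk)/\varepsilon^4)$ samples, and the correct power of $k$ has been unknown. We determine it. Estimating all interactions to accuracy $\varepsilon$ takes $\Theta(k^2\log(nk)/\varepsilon^2)$ samples, in time nearly quadratic in $n$. The graph can be much cheaper: if every edge has root-mean-square strength at least $\tau$, recovering it takes $k/\tau^2$ samples up to a logarithmic factor. This is the cost of testing independence of just two variables, and it is far too small to estimate even one interaction. For graphs of bounded degree we attain this bound in polynomial time.

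## 1 Introduction

A basic task in unsupervised learning is to decide, from independent observations of a random vector, which of its coordinates interact directly. The standard formalization is the pairwise graphical model on $[k]^n$,
$$\Pr[\mathbf x=x]\ \propto\ \exp\Big(\sum_i\theta_i(x_i)+\sum_{i<j}W_{ij}(x_i,x_j)\Big),\tag{1}$$
where each $W_{ij}$ is a $k\times k$ matrix whose rows and columns sum to zero. The graph of the model consists of the pairs with $W_{ij}\ne0$. One wishes to learn the graph, the matrices, or both.

For binary variables, $O(\log n)$ samples and nearly quadratic time suffice on arbitrary graphs, provided that the total interaction at each node, called the *width*, is bounded (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). Many applications are far from binary. In protein contact prediction, the graph of a model with $21$ symbols is the object of interest (Ekeberg et al., 2013). Pixel intensities, product categories and words give much larger alphabets.

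In such settings the known guarantees deteriorate quickly. The algorithm of Klivans and Meka (2017) has a sample bound of order $k^5$. Wu, Sanghavi and Dimakis (2019) lowered this to $k^4$, which to our knowledge is the best bound to date, and no matching lower bound is known. Two questions arise. What is the correct power of $k$? And must one learn the $k^2$ parameters of an edge in order to learn that the edge is there?

The second question is delicate because a dependence between two variables may be caused by other edges. If those edges cannot be estimated, it is not clear how to subtract their effect. We show that it suffices to learn them in a weak norm, at a cost linear in $k$.

### 1.1 Our Results

**Setting:** We receive i.i.d. samples from a model (1) whose width, in the sense of Klivans and Meka, is at most a constant. We assume no correlation decay, no incoherence, and no structure such as low rank in the matrices $W_{ij}$.

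Our first result, Theorem 4.1, concerns the formulation used in earlier work.

**Informal Theorem 1.1 (Learning the interactions).** *All entries of all matrices $W_{ij}$ can be estimated to accuracy $\varepsilon$ from $O(k^2\log(nk)/\varepsilon^2)$ samples, in time nearly quadratic in $n$. This recovers the graph if every edge has an entry of magnitude above $2\varepsilon$. The sample size is optimal for both tasks, up to a constant factor.*

The hard instances for this theorem have edges that are visible in only a few entries. Our second result, Theorems 5.1 and 5.2, measures an edge by the root mean square of its entries. The square of this quantity is equivalent to the conditional mutual information between the endpoints.

**Informal Theorem 1.2 (Learning the graph).** *If every edge has root-mean-square strength at least $\tau$, the graph can be recovered from $O(k\log(nk)/\tau^2)$ samples. For bounded degree this takes polynomial time. Every algorithm needs $\Omega(k\sqrt{\log n}/\tau^2)$ samples.*

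### 1.2 Organization

Section 1.3 discusses earlier work. Section 2 contains notation and general tools, which are proved in Appendix A. Section 3 gives examples. Section 4 treats the interactions. Section 5 states the results on the graph, and Section 6 proves them. Section 7 proves the lower bounds and compares our bounds with earlier ones.

### 1.3 Related Work

Bresler, Mossel and Sly (2013) learn models of degree $d$ over general alphabets in time $n^{O(d)}$. Hamilton, Koehler and Moitra (2017) extend the greedy method of Bresler (2015) to general alphabets, and Vuffray, Misra and Lokhov (2020) extend interaction screening. Jalali et al. (2011) analyze group-sparse regression under incoherence conditions. The closest works are Klivans and Meka (2017) and Wu et al. (2019), whose model we adopt. The first step of our Section 4 is the logistic regression of Wu et al., with a different constraint set. Exponential dependence on the width is necessary already for $k=2$ (Santhanam and Wainwright, 2012).

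Testing with fewer samples than parameters is a central theme of distribution testing (Goldreich and Ron, 2000; Paninski, 2008; Diakonikolas and Kane, 2016). General conditional independence tests pay a power of the number of values of the conditioning variables (Canonne et al., 2018), which here is $k^d$. Gao, Wang and Aragam (2025) relate the optimal rates of such tests to structure learning for poly-forests.

We use several known ideas. Making the bias a product of two regression errors is the principle of doubly robust estimation (Tchetgen Tchetgen et al., 2010; Chernozhukov et al., 2018); Ren et al. (2015) obtain related results for Gaussian graphical models. Shah and Peters (2020) test conditional independence through the expected conditional covariance. We bound this covariance from below by exchanging a coordinate between two independent copies, as in Dagan et al. (2019, Section 6). The estimator in Section 6.2 is a minimum-distance estimator in the style of Yatracos (1985). The correction loop and the replacement argument in Section 6.3 are relatives of weak regularity and its counting lemma (Frieze and Kannan, 1999; Trevisan et al., 2009).

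## 2 Preliminaries

**Notational conventions.** Random variables are bold. We write $\operatorname{av}_a$ for the uniform average over $a\in[k]$. All linear algebra is normalized by averages. For $u,v\in\mathbb R^k$ and $A,B\in\mathbb R^{k\times k}$,
$$\langle u,v\rangle=\operatorname{av}_a u(a)v(a),\quad \langle A,B\rangle=\operatorname{av}_{a,b}A(a,b)B(a,b),\quad (Au)(a)=\operatorname{av}_bA(a,b)u(b).$$
The associated norms are $\|u\|$ and $\|A\|_2$, and $\|\cdot\|_\infty$ is the largest absolute entry. We write $u\otimes v$ for the outer product and $A\circ B$ for the entrywise product. Scalar functions and quotients act entrywise. A matrix is *centered* if its rows and columns sum to zero. The vector $e_a$ is $k$ times the indicator of $a$, so that $\langle e_a,u\rangle=u(a)$ and $\langle e_a\otimes e_b,A\rangle=A(a,b)$.

Our algorithms use at most three independent batches of $m$ samples each, and $\widehat{\mathbb E}$ is the average over the first batch. Given $n,k\geq2$ and a failure probability $\delta\le1/2$, set
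$$L=\log(nk/\delta),\qquad \zeta=\sqrt{kL/m}.$$
We always take $m$ large enough that $\zeta$ is below a small constant. The letter $C$ denotes universal constants, and $A\lesssim B$ means $A\le e^{C\lambda}B$, where $\lambda\ge1$ bounds the width. In an identity, $O(\zeta)$ denotes a term of norm $\lesssim\zeta$. *With high probability* (w.h.p.) means with probability at least $1-(\delta/nk)^{C}$, for as large a constant $C$ as needed. Union bounds over $\operatorname{poly}(nk)$ events are left implicit.

### 2.1 Pairwise models

We put $W_{ji}=W_{ij}^\top$.

**Definition 2.1 (Width).** The model (1) has width at most $\lambda$ if $|\theta_i(a)|+\sum_{j\neq i}\max_b|W_{ij}(a,b)|\le\lambda$ for all $i$ and $a$.

In such a model,
$$e^{-2\lambda}\le k\Pr[\mathbf x_i=a\mid \mathbf x_{-i}]\le e^{2\lambda}.\tag{2}$$
By averaging, the same holds when we condition on fewer coordinates.

When a pair $i\ne j$ is fixed, $\mathbf z=\mathbf x_{-i-j}$ denotes the remaining coordinates. Then
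$$k^2\Pr[\mathbf x_i=a,\mathbf x_j=b\mid\mathbf z=z]=\frac{e^{W_{ij}(a,b)}\alpha_a(z)\beta_b(z)}{Z(z)}\in[e^{-4\lambda},e^{4\lambda}].\tag{3}$$
Here $\alpha_a(z)=\exp\big(\theta_i(a)+\sum_{l\ne i,j}W_{il}(a,z_l)\big)$, the function $\beta_b$ is defined likewise at node $j$, and $Z$ is the average of the numerator over $a,b$. We write
$$p(\mathbf z)=\mathbb E[e_{\mathbf x_i}\mid\mathbf z],\qquad q(\mathbf z)=\mathbb E[e_{\mathbf x_j}\mid\mathbf z],$$
with coordinates $p_a$ and $q_b$.

### 2.2 Uniform convergence

**Definition 2.2 (Simple classes).** A class $\mathcal G$ of functions $[k]^n\to[-B,B]$ is *$B$-simple* if for every finite sequence of points $x^s$ and real weights $w_s$,
$$\mathbb E\sup_{g\in\mathcal G}\sum_s\boldsymbol\sigma_sw_s\,g(x^s)\le B\sqrt{(k+\log n)\textstyle\sum_sw_s^2},$$
where the $\boldsymbol\sigma_s$ are independent uniform signs.

Let $\mathcal S$ be the class of functions $x\mapsto s(x_i)s'(x_j)$, with $i,j\in[n]$ and $s,s'\in\{\pm1\}^k$. For $r\ge1$ let
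$$\mathcal U_r=\Big\{c+\sum_lu_l(x_l):|c|+\sum_l\|u_l\|_\infty\le r\Big\},\qquad \mathcal G_r=\big\{g/h:\ g,h\in\operatorname{conv}(\exp\mathcal U_r)\big\}.$$

**Lemma 2.3.** *The class $\mathcal S$ is $2$-simple. Let $\mathcal G,\mathcal G'$ be $B$-simple with $B\ge1$. Let $\psi$ be $B$-Lipschitz and bounded by $B$ on an interval containing the values of $\mathcal G$. Then $\operatorname{conv}\mathcal G$, $\mathcal G+\mathcal G'$, $\mathcal G\cdot\mathcal G'$ and $\psi(\mathcal G)$ are $CB^2$-simple. In particular, $\mathcal U_r$ and $\mathcal G_r$ are $e^{Cr}$-simple.*

**Lemma 2.4.** *Let $\mathcal G$ be $B$-simple.*

*(a) For samples from any distribution on $[k]^n$, w.h.p. $\sup_{g\in\mathcal G}|(\widehat{\mathbb E}-\mathbb E)g|\le CB\zeta$.*

*(b) For samples from a model of width at most $\lambda$, w.h.p. $\sup_{g\in\mathcal G}\big\|(\widehat{\mathbb E}-\mathbb E)[g(\mathbf x)e_{\mathbf x_i}]\big\|\lesssim B\zeta$ for every $i$.*

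### 2.3 Estimating a norm

The norm of a mean is cheaper to estimate than the mean itself. The next lemma is a form of the collision estimator.

**Lemma 2.5.** *Let $\mathbf Y$ be a random $k\times k$ matrix with $\operatorname{Var}\langle\mathbf Y,A\rangle\le\sigma^2\|A\|_2^2$ for all $A$. From $m$ independent copies one can compute, in polynomial time, a number that w.h.p. is within $C\sigma\zeta$ of $\|\mathbb E\mathbf Y\|_2$.*

## 3 Motivation and examples

The two notions of edge strength satisfy $\|W\|_\infty/k\le\|W\|_2\le\|W\|_\infty$, and different models sit at different points of this range.

An edge may encode one exceptional combination of symbols. Then $\|W\|_2$ is about $\|W\|_\infty/k$, and the learner must wait until that combination has appeared many times. Section 4 is the right tool for such edges.

At the other extreme, consider angles recorded at resolution $k\geq3$, with $W(a,b)=\cos(2\pi(a-b)/k)$. Here $\|W\|_2=1/\sqrt2$ at every resolution. The strength is also of constant order for a centered table of random signs, which models unrelated affinities between categories and has no good low-rank approximation. Section 5 finds both kinds of edges from about $k$ samples, without being told which kind is present.

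## 4 Learning the Interactions

**Theorem 4.1.** *Let $\varepsilon\le1$. Given $e^{C\lambda}k^2L/\varepsilon^2$ samples from a model of width at most $\lambda$, one can compute matrices $\widehat W_{ij}$ such that $\max_{i,j}\|\widehat W_{ij}-W_{ij}\|_\infty\le\varepsilon$ with probability at least $1-\delta$. The running time is $n^2\operatorname{poly}(k,e^\lambda,1/\varepsilon,L)$.*

The proof has three steps.

1. Logistic regression estimates the conditional log-odds at each node in mean square.
2. These estimates are used only to reweight $2\times2$ tables of counts. The cross-ratio of a reweighted table is biased by a product of two regression errors.
3. A fresh batch estimates the tables.

*Proof.* Let $\rho=k\sqrt{L/m}$. We obtain error $\lesssim\rho$, which suffices.

*Step 1.* Fix $i$ and a symbol $a\ne1$. The log-odds $u_{ia}(x_{-i})$ of $\mathbf x_i=a$ against $\mathbf x_i=1$ belongs to $\mathcal U_{2\lambda}$. By (2), w.h.p. $\gtrsim m/k$ samples of the first batch have $x_i\in\{1,a\}$. On these samples, minimize the logistic loss to accuracy $\rho$ over the functions in $\mathcal U_{2\lambda}$ with no $x_i$ term. Call the result $\hat u_{ia}$.

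The loss class is $e^{C\lambda}$-simple by Lemma 2.3. Lemma 2.4(a), applied to the conditional distribution, bounds the excess risk by $\lesssim\sqrt{kL/(m/k)}=\rho$. The logistic loss has second derivative $\gtrsim1$ on $[-2\lambda,2\lambda]$. Also, by (2), conditioning on $\mathbf x_i\in\{1,a\}$ changes the law of $\mathbf x_{-i}$ by a factor of at most $e^{4\lambda}$. Hence
$$\mathbb E(\hat u_{ia}-u_{ia})^2\lesssim\rho.\tag{4}$$

*Step 2.* Fix $i\ne j$ and $a,b\ne1$, and write $W=W_{ij}$. Let $v(z)$ be the uniform average of $\hat u_{ia}$ over $x_j$, and let $v'(z)$ be the uniform average of $\hat u_{jb}$ over $x_i$. Since $W$ is centered, the same averages of $u_{ia}$ and $u_{jb}$ are $\log(\alpha_a/\alpha_1)$ and $\log(\beta_b/\beta_1)$. Put
$$r=\log(\alpha_a/\alpha_1)-v,\qquad r'=\log(\beta_b/\beta_1)-v'.$$
Both are bounded by $4\lambda$. By Jensen's inequality, (2) and (4), we have $\mathbb Er^2\lesssim\rho$ and $\mathbb Er'^2\lesssim\rho$.

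Set $(a_0,a_1)=(1,a)$ and $(b_0,b_1)=(1,b)$. For $s,t\in\{0,1\}$, equation (3) gives
$$M_{st}:=k^2\,\mathbb E\big[\mathbb 1\{\mathbf x_i=a_s,\mathbf x_j=b_t\}\,e^{-sv(\mathbf z)-tv'(\mathbf z)}\big]=e^{W(a_s,b_t)}\,\mathbb E\Big[\frac{\alpha_1\beta_1}{Z}\,e^{sr+tr'}\Big].$$
Let $\nu$ be the law of $\mathbf z$ reweighted by $\alpha_1\beta_1/Z$. Let $D(a,b)=W(a,b)-W(a,1)-W(1,b)+W(1,1)$. Then
$$\log\frac{M_{11}M_{00}}{M_{10}M_{01}}=D(a,b)+\log\Big(1+\frac{\operatorname{Cov}_\nu(e^r,e^{r'})}{\mathbb E_\nu e^r\ \mathbb E_\nu e^{r'}}\Big).$$
By Cauchy–Schwarz, the last term has magnitude $\lesssim\sqrt{\mathbb Er^2\,\mathbb Er'^2}\lesssim\rho$.

*Step 3.* Each $M_{st}\gtrsim1$ is the mean of a variable whose range and variance are $\lesssim k^2$. By Bernstein's inequality, its average on the second batch has error $\lesssim\rho+\rho^2$ w.h.p. This estimates $D(a,b)$ to within $\lesssim\rho$. The entries of $D$ with $a=1$ or $b=1$ are zero. Centering the rows and columns of $D$ gives $W$, and multiplies entrywise errors by at most $4$.

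For the running time, solve each of the $n(k-1)$ regressions by the Frank–Wolfe method, which needs $O(\lambda^2/\rho)$ iterations (Jaggi, 2013). An iteration selects one coordinate and one sign vector, in time $O(nm)$. Steps 2 and 3 take time $n^2\operatorname{poly}(k,m)$, since $v$ is obtained from $\hat u_{ia}$ by changing one term. ∎

## 5 Learning the Graph

Say that an algorithm *recovers the graph at level $\tau$* if, with probability at least $1-\delta$, it outputs a set of true edges that contains every pair with $\|W_{ij}\|_2\ge\tau$. When all edges have this strength, the output is exactly the graph. Throughout, $\tau\le1$.

**Theorem 5.1.** *For models of width at most $\lambda$, the graph can be recovered at level $\tau$ from $e^{C\lambda}kL/\tau^2$ samples.*

This theorem needs no bound on the degree, but we do not know how to compute its estimator efficiently. The next theorem has the same dependence on $k$, $n$ and $\tau$.

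**Theorem 5.2.** *For models of width at most $\lambda$ and degree at most $d$, where $d\ge 1$, the graph can be recovered at level $\tau$ from $e^{C\lambda d}kL/\tau^2$ samples in time $\operatorname{poly}(n,k,e^{\lambda d},1/\tau,L)$.*

The degree of the polynomial is a universal constant. Note that $\sum_j\|W_{ij}\|_2^2\le\lambda^2$, so $d\le\lambda^2/\tau^2$ when all edges have strength at least $\tau$. Thus, for fixed $\lambda$ and $\tau$, exact recovery takes polynomial time and $O(kL)$ samples with no separate assumption on the degree.

Both algorithms test the expected conditional covariance
$$\Gamma_{ij}=\mathbb E\big[e_{\mathbf x_i}\otimes e_{\mathbf x_j}-p(\mathbf z)\otimes q(\mathbf z)\big].$$
For a general distribution, conditional covariances can cancel when averaged over $\mathbf z$. In a pairwise model they cannot.

**Lemma 5.3.** *If $W_{ij}=0$ then $\Gamma_{ij}=0$. In general, $\|\Gamma_{ij}\|_2\gtrsim\|W_{ij}\|_2$.*

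Theorem 5.2 also rests on the following guarantee for one node. Let $\pi(\mathbf x_{-i})=\mathbb E[e_{\mathbf x_i}\mid\mathbf x_{-i}]$. There are too few samples to estimate $\pi$ in mean square. We instead split the error into a part that is small in mean square and a part that is nearly uncorrelated with every bounded scalar function. In Proposition 5.4 and in Sections 6.3 and 6.4, the symbol $\lesssim$ hides a factor $e^{C\lambda d}$.

**Proposition 5.4.** *In the setting of Theorem 5.2, fix a node $i$. From two batches one can compute, in polynomial time, a set $S_i$ and an efficiently evaluable function $\hat\pi$ from $x_{-i}$ to $\mathbb R^k$ with the following property. W.h.p. there is a function $\pi'$ such that the entries of $\hat\pi$ and $\pi'$ are $\lesssim1$ in magnitude, and*

*(a) $S_i$ contains only neighbors of $i$, and $\|W_{ij}\|_2\lesssim\sqrt\zeta$ for $j\notin S_i$;*

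*(b) $\mathbb E\|\pi-\pi'\|^2\lesssim\zeta$;*

*(c) $\|\mathbb E[(\pi'-\hat\pi)\,t]\|\lesssim\zeta$ for every function $t$ of $x_{-i}$ with values in $[-1,1]$.*

## 6 Proofs for Section 5

We prove Lemma 5.3, Theorem 5.1, Proposition 5.4 and Theorem 5.2, in this order.

### 6.1 Proof of Lemma 5.3

Write $W=W_{ij}$. If $W=0$ then (3) factorizes, and so $\Gamma_{ij}=0$.

In general, given $\mathbf z$, draw two independent copies $(\mathbf a,\mathbf b)$ and $(\mathbf a',\mathbf b')$ of $(\mathbf x_i,\mathbf x_j)$. Put
$$\mathbf w=\tfrac12\big(W(\mathbf a,\mathbf b)+W(\mathbf a',\mathbf b')-W(\mathbf a,\mathbf b')-W(\mathbf a',\mathbf b)\big),$$
so that $\langle\Gamma_{ij},W\rangle=\mathbb E\mathbf w$. Exchanging $\mathbf b$ with $\mathbf b'$ negates $\mathbf w$. By (3), it multiplies the probability of the outcome by $e^{-2\mathbf w}$, because all the factors $\alpha$ and $\beta$ cancel. Pairing each outcome with its exchange gives
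$$\langle\Gamma_{ij},W\rangle=\mathbb E[\mathbf w\tanh\mathbf w].\tag{5}$$

Since $|\mathbf w|\le2\lambda$, the right side is $\gtrsim\mathbb E\mathbf w^2$. By (3), $\mathbb E\mathbf w^2$ is within a factor $e^{8\lambda}$ of its value for four independent uniform symbols. That value is $\|W\|_2^2$, because $W$ is centered. Cauchy–Schwarz finishes the proof. ∎

The left side of (5) is the expected symmetrized KL divergence between the conditional law of $(\mathbf x_i,\mathbf x_j)$ and the product of its marginals. Their likelihood ratio is bounded, so $I(\mathbf x_i;\mathbf x_j\mid\mathbf z)$ and $\|W_{ij}\|_2^2$ agree up to a factor $e^{C\lambda}$, as claimed in Section 1.1.

### 6.2 Proof of Theorem 5.1

Fix $i\ne j$, and let $\mathcal G$ consist of the functions in $\mathcal G_{2\lambda}$ that depend only on $z$. The numerator in (3) lies in $\exp\mathcal U_{2\lambda}$, so every $p_a$ and every $q_b$ belongs to $\mathcal G$. Choose $\hat p\in\mathcal G^k$ to minimize
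$$\sup_{g\in\mathcal G}\big\|\widehat{\mathbb E}\big[(e_{\mathbf x_i}-\hat p(\mathbf z))\,g(\mathbf z)\big]\big\|.$$

Apply Lemma 2.4(b) to $\mathcal G$, and Lemma 2.4(a) to $\mathcal G\cdot\mathcal G$, which controls each coordinate of $\hat pg$. W.h.p., replacing $\widehat{\mathbb E}$ by $\mathbb E$ changes the objective by $\lesssim\zeta$, uniformly over $\mathcal G^k$. The population objective vanishes at $p$. Therefore
$$\|\mathbb E[(p-\hat p)g]\|\lesssim\zeta\qquad\text{for all }g\in\mathcal G.\tag{6}$$

Let $\mathbf Y=(e_{\mathbf x_i}-\hat p(\mathbf z))\otimes e_{\mathbf x_j}$. Then
$$\mathbb E\mathbf Y=\Gamma_{ij}+\mathbb E[(p-\hat p)\otimes q].$$
Column $b$ of the last matrix is $\mathbb E[(p-\hat p)q_b]$. By (6), $\|\mathbb E\mathbf Y-\Gamma_{ij}\|_2\lesssim\zeta$. Moreover, for every matrix $A$,
$$\langle\mathbf Y,A\rangle=A(\mathbf x_i,\mathbf x_j)-\operatorname{av}_a\hat p_a(\mathbf z)A(a,\mathbf x_j)$$
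has second moment $\lesssim\|A\|_2^2$, by (3).

Lemma 2.5, applied to the second batch, now estimates $\|\Gamma_{ij}\|_2$ to within $\lesssim\zeta$. By Lemma 5.3, a threshold on this estimate separates $W_{ij}=0$ from $\|W_{ij}\|_2\ge\tau$ once $\zeta\le e^{-C\lambda}\tau$. ∎

### 6.3 Proof of Proposition 5.4

For $j\ne i$, consider the pair table $P_j=\mathbb E[e_{\mathbf x_i}\otimes e_{\mathbf x_j}]$, whose entries lie in $[e^{-4\lambda},e^{4\lambda}]$. Let $\widehat P_j$ be its empirical version.

The plan is as follows. We first find the tables that we fail to estimate, all of which belong to neighbors. We then fit a regression in which these tables are replaced by guesses, and correct the guesses until they pass a test. The function $\pi'$ is the fitted model with the true tables put back.

We use two published facts about matrices.

* Let $\mathcal H$ be the set of matrices $A(a,b)=f_a\cdot g_b$, where $f_a,g_b$ are vectors in a Euclidean space with $\max_a|f_a|\max_b|g_b|\le e^{24\lambda d}$. This set is convex, and projection onto it is a semidefinite program. By Grothendieck's inequality, $\mathcal H$ lies in $2e^{24\lambda d}$ times the convex hull of the rank-one sign matrices (Srebro and Shraibman, 2005). Hence the functions $x\mapsto A(x_i,x_j)$, for $A\in\mathcal H$, form an $e^{C\lambda d}$-simple class.
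* Let $\|A\|_\square=\max_{s\in\{\pm1\}^k}\max(\|As\|,\|A^\top s\|)$, which is at most $\|A\|_2$. A positive semidefinite quadratic form can be maximized over sign vectors to within a factor $2/\pi$, in expectation, in polynomial time (Nesterov, 1998). By repetition, with negligible failure probability, we can find an outer product $T$ of a unit vector and a sign vector, in one of the two orders, with $\langle A,T\rangle\ge\|A\|_\square/2$.

We describe the algorithm with exact minimizers. All its programs are convex, with polynomially bounded domains, and the smooth parts of their objectives have polynomially bounded second derivatives. Inverse-polynomial accuracy therefore gives the optimality conditions used below up to an additive $\zeta$, which the bounds absorb. The constants $K_1,\dots,K_4$ are of the form $e^{C\lambda d}$. Every use of Lemma 2.4 is uniform over a fixed class, so the first batch can be reused freely.

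**Step 1: finding the hard tables.** Let $A_j$ be the projection of $\widehat P_j$ onto $\mathcal H$, and let $Q_j$ be $A_j$ clipped to $[e^{-4\lambda},e^{4\lambda}]$. If $j$ is not a neighbor of $i$, then $P_j=\mathbb E[p\otimes q]\in\mathcal H$. In that case the projection inequality and Lemma 2.4(a) give
$$\|Q_j-P_j\|_2^2\le\|A_j-P_j\|_2^2\le\langle\widehat P_j-P_j,\,A_j-P_j\rangle\lesssim\zeta.$$

Estimate each $\|Q_j-P_j\|_2$ on the second batch, using Lemma 2.5. Let $J$ be the set of $j$ whose estimate exceeds $K_1\sqrt\zeta$. For suitable $K_1$,
$$J\text{ contains only neighbors of }i,\qquad\text{and}\qquad\|Q_j-P_j\|_2\lesssim\sqrt\zeta\ \text{ for }j\notin J.\tag{7}$$

**Step 2: the regression.** The variables are a vector $u$ and matrices $V_j$ for $j\neq i$, subject to three constraints:

* $\|u\|_\infty\le\lambda$;
* $\|V_j\|_\infty\le5\lambda$ for $j\in J$;
* the matrices $V_j$ with $j\notin J$ are centered, and $\sum_{j\notin J}\|V_j\|_\infty\le\lambda d$.

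Put
$$F(a,x)=u(a)+\sum_{j\ne i}V_j(a,x_j)+\sum_{j\in J}\log Q_j(a,x_j),\qquad Y(x)=\operatorname{av}_ae^{F(a,x)}.$$
Note that $F(a,\cdot)\in\mathcal U_{11\lambda d}$. With $\gamma=K_2\sqrt\zeta$, minimize the convex function
$$\widehat{\mathbb E}\log Y(\mathbf x)-\widehat{\mathbb E}\,u(\mathbf x_i)-\sum_{j\neq i}\langle Q_j,V_j\rangle+\gamma\sum_{j\notin J}\|V_j\|_2.\tag{8}$$
From now on $u,V,F,Y$ refer to the minimizer. Let $\hat\pi=e^F/Y$, viewed as a vector indexed by $a$. The gradients of the smooth part of (8) in $u$ and in $V_j$ are
$$\widehat G_0=\widehat{\mathbb E}[\hat\pi-e_{\mathbf x_i}],\qquad \widehat G_j=\widehat{\mathbb E}[\hat\pi\otimes e_{\mathbf x_j}]-Q_j.$$

For $j\in J$ put $R_j=e^{V_j}$. Although $R_j$ has $k^2$ free entries, it is always close to a simple class. Let $\psi(t)$ be the reciprocal of the point of $[e^{-5\lambda},e^{5\lambda}]$ nearest to $t$.

**Lemma 6.1.** *For each $j\in J$ one can compute $H_j\in\mathcal H$ with $\|R_j-\psi(H_j)\|_2\lesssim\zeta$.*

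*Proof.* Write $e^{F(a,x)}=(Q_j\circ R_j)(a,x_j)\,h(a,z)$, where $z=x_{-i-j}$. Let $\widehat H=\widehat{\mathbb E}[(h/Y)\otimes e_{\mathbf x_j}]$. Then
$$\widehat G_j=Q_j\circ(R_j\circ\widehat H-1).$$
Each entry of $\widehat G_j$ is zero where $V_j$ is interior, nonpositive where $V_j=5\lambda$, and nonnegative where $V_j=-5\lambda$. These three cases say that $R_j=\psi(\widehat H)$.

Each function $h(a,\cdot)/Y$ lies in $\mathcal G_{11\lambda d}$. Applying Lemma 2.4(b) to each row, $\widehat H$ is within $\lesssim\zeta$ of the matrix
$$(a,b)\mapsto\mathbb E\big[h(a,\mathbf z)\cdot q_b(\mathbf z)/Y(\mathbf z,b)\big].$$
The two factors are bounded by $e^{11\lambda d}$ and $e^{13\lambda d}$, so this matrix lies in $\mathcal H$. Let $H_j$ be the projection of $\widehat H$ onto $\mathcal H$. Then $\|H_j-\widehat H\|_2\lesssim\zeta$, and $\psi$ is $e^{10\lambda}$-Lipschitz. ∎

**Step 3: correcting the guesses.** For $H\in\mathcal H$ and a sign vector $s$,
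$$\big(\psi(H)\circ(\widehat P_j-P_j)\big)s=(\widehat{\mathbb E}-\mathbb E)\big[\psi(H(\mathbf x_i,\mathbf x_j))\,s(\mathbf x_j)\,e_{\mathbf x_i}\big],$$
and a symmetric identity holds for the transpose. By Lemmas 2.3 and 2.4(b), there is $K_3\ge1$ such that w.h.p.
$$\|\psi(H)\circ(\widehat P_j-P_j)\|_\square\le K_3\zeta\qquad\text{for all }H\in\mathcal H.\tag{9}$$

For each $j\in J$, compute the rank-one matrix $T$ for $A=\psi(H_j)\circ(\widehat P_j-Q_j)$. If $\langle A,T\rangle>2K_3\zeta$ for some $j$, add $e^{-10\lambda}\zeta\,\psi(H_j)\circ T$ to that $Q_j$, clip it to $[e^{-4\lambda},e^{4\lambda}]$, and return to Step 2. Otherwise stop.

When an update occurs, (9) gives $\langle P_j-Q_j,\psi(H_j)\circ T\rangle\ge\zeta$. Also $\|\psi(H_j)\circ T\|_2^2\le e^{10\lambda}$. The update therefore decreases $\|Q_j-P_j\|_2^2$ by at least $e^{-10\lambda}\zeta^2$, and the loop stops after $\lesssim\zeta^{-2}$ rounds.

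From here on, all quantities refer to the final round. The stopping rule, (9), Lemma 6.1 and the bound $\|P_j-Q_j\|_\infty\le e^{4\lambda}$ give
$$\|D_j\|_\square\lesssim\zeta\quad\text{for }j\in J,\qquad\text{where } D_j=R_j\circ(P_j-Q_j).\tag{10}$$

**Step 4: putting the true tables back.** Define $F'$, $Y'$ and $\pi'=e^{F'}/Y'$ with the same $u$ and $V$, but with $\log P_j$ in place of $\log Q_j$ for $j\in J$. Let $\omega_l=P_l/Q_l$ for $l\in J$, and let $\omega_l$ be the all-ones matrix for $l\notin J$.

**Lemma 6.2.** *Part (c) of Proposition 5.4 holds. Moreover, for every $l\ne i$,*
$$\mathbb E[\pi'\otimes e_{\mathbf x_l}]=\omega_l\circ\mathbb E[\hat\pi\otimes e_{\mathbf x_l}]+O(\zeta).$$

*Proof.* Replacing the factors $Q_j\circ R_j$ by $P_j\circ R_j$ one at a time gives
$$e^{F'(a,x)}-e^{F(a,x)}=\sum_{j\in J}D_j(a,x_j)\,h_j(a,x_{-i-j}),\qquad |h_j|\lesssim1.\tag{11}$$
The average over $a$ of the $j$-th term is $(D_j^\top h_j)(x_j)$. Condition on $\mathbf x_{-i-j}$, which fixes the bounded vector $h_j$. By (2) and (10), this average has second moment $\lesssim\|D_j^\top h_j\|^2\lesssim\zeta^2$. Hence $\mathbb E(Y'-Y)^2\lesssim\zeta^2$.

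Now write
$$\pi'-\hat\pi=e^{F'}\Big(\frac1{Y'}-\frac1Y\Big)+\sum_{j\in J}\frac{D_j(\cdot,x_j)\,h_j}{Y}.\tag{12}$$
The first term has mean squared norm $\lesssim\zeta^2$. Multiply the $j$-th summand by $t$ and take its expectation given $\mathbf x_{-i-j}$. The result is the entrywise product of $h_j$ and $D_jv$, where $v(b)$ is $k\Pr[\mathbf x_j=b\mid\mathbf x_{-i-j}]$ times the value of $t/Y$ at $x_j=b$. Since $\|v\|_\infty\lesssim1$, this product has norm $\lesssim\zeta$ by (10). This proves (c).

For the second claim, let $\phi=\pi'-\omega_l(\cdot,x_l)\hat\pi$. In this difference the $l$-th factor has already been replaced, so $\phi$ has a decomposition (12) with the sum running over $J\setminus\{l\}$. For each such $j$, the vector $\mathbf x_{-i-j}$ includes $\mathbf x_l$. The argument above with $t=1$, followed by Jensen's inequality, gives
$$\mathbb E\big\|\mathbb E[\phi\mid\mathbf x_l]\big\|^2\lesssim\zeta^2.$$
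Column $b$ of $\mathbb E[\phi\otimes e_{\mathbf x_l}]$ is $k\Pr[\mathbf x_l=b]\,\mathbb E[\phi\mid\mathbf x_l=b]$. The claim follows from (2). ∎

**Step 5: comparing with the truth.** Define
$$u^*=\theta_i,\qquad V_j^*=W_{ij}-\log P_j\ \ (j\in J),\qquad V_j^*=W_{ij}\ \ (j\notin J).$$
This point satisfies the constraints of Step 2. With the offsets $\log P_j$ it gives the true exponent $F^*(a,x)=\theta_i(a)+\sum_jW_{ij}(a,x_j)$. Let $\Delta_0=u-u^*$ and $\Delta_l=V_l-V_l^*$. Let
$$G_0=\mathbb E[\pi'-\pi],\qquad G_l=\mathbb E[(\pi'-\pi)\otimes e_{\mathbf x_l}].$$
Since $\mathbb E[\pi\otimes e_{\mathbf x_l}]=P_l$, Lemma 6.2, Lemma 2.4 for $\mathcal G_{11\lambda d}$, and (7) give
$$G_0=\widehat G_0+O(\zeta),\qquad G_l=\omega_l\circ\widehat G_l+O(\zeta)\ \ (l\in J),\qquad \|G_l-\widehat G_l\|_2\lesssim\sqrt\zeta\ \ (l\notin J).$$
The last bound does not depend on $K_2$. We choose $K_2$ so that it is at most $\gamma$.

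The constraints on $u$ and on $V_l$, $l\in J$, are entrywise. Optimality therefore makes every entry of $\widehat G_0\circ\Delta_0$ and of $\widehat G_l\circ\Delta_l$ nonpositive. The positive weights $\omega_l$ preserve these signs. For the other blocks, optimality gives
$$\sum_{l\notin J}\langle\widehat G_l,\Delta_l\rangle\le\gamma\sum_{l\notin J}\big(\|W_{il}\|_2-\|V_l\|_2\big).$$
It follows that
$$\mathcal E:=\mathbb E\langle\pi'-\pi,F'-F^*\rangle=\langle G_0,\Delta_0\rangle+\sum_{l\ne i}\langle G_l,\Delta_l\rangle\le O(\zeta)+\gamma\sum_{l\notin J}\big(\|\Delta_l\|_2+\|W_{il}\|_2-\|V_l\|_2\big).$$
The last summand is zero when $l$ is not a neighbor, and at most $2\|\Delta_l\|_2$ when it is. Thus
$$\mathcal E\lesssim\zeta+\sqrt\zeta\,\max_{l\notin J}\|\Delta_l\|_2.\tag{13}$$

We next bound $\mathcal E$ from below. The Hessian of $f\mapsto\log\operatorname{av}_ae^{f(a)}$ is the covariance form of the distribution proportional to $e^f$. On the segment from $F^*$ to $F'$, this form is within a factor $e^{C\lambda d}$ of the variance $\operatorname{Var}_a$ under uniform $a$. Hence
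$$\mathcal E\gtrsim\mathbb E\operatorname{Var}_a(F'-F^*)\gtrsim\mathbb E\|\pi'-\pi\|^2.$$
For $l\notin J$, write $F'-F^*=\Delta_l(a,x_l)+r(a,x_{-i-l})$. By (2) we may replace $\mathbf x_l$ by an independent uniform symbol, at the cost of a factor $e^{2\lambda}$. The two terms are then orthogonal, because $\Delta_l$ is centered. So $\mathcal E\gtrsim\|\Delta_l\|_2^2$.

Substituting in (13) gives $\mathcal E\lesssim\zeta+\sqrt{\zeta\mathcal E}$, and therefore $\mathcal E\lesssim\zeta$. This proves (b). It also shows that $\|V_l-W_{il}\|_2\le K_4\sqrt\zeta$ for all $l\notin J$. The set
$$S_i=J\cup\{l\notin J:\|V_l\|_2>K_4\sqrt\zeta\}$$
then satisfies (a). ∎

### 6.4 Proof of Theorem 5.2

Run Proposition 5.4 at every node. Output each pair with $j\in S_i$ or $i\in S_j$; these are true edges. Fix any other pair. By part (a), it has $\|W_{ij}\|_2\lesssim\sqrt\zeta$.

Let $\hat p(z)$ and $p'(z)$ be the uniform averages over $x_j$ of the functions $\hat\pi$ and $\pi'$ of node $i$. Define $\hat q$ and $q'$ in the same way from node $j$. For $t(z)$ with values in $[-1,1]$, apply part (c) to the bounded function $t(z)/q_{x_j}(z)$. This gives
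$$\|\mathbb E[(p'-\hat p)\,t]\|\lesssim\zeta.\tag{14}$$

At $x_j=b$, the vector $\pi$ is within $\lesssim\|W_{ij}(\cdot,b)\|$ of $\alpha(z)/\operatorname{av}_a\alpha_a(z)$. Hence both $p(z)$ and the uniform average of $\pi$ over $x_j$ are within $\lesssim\|W_{ij}\|_2$ of that vector. With part (b) and (2), this gives
$$\mathbb E\|p-p'\|^2\lesssim\zeta.\tag{15}$$
The analogues of (14) and (15) hold for $q$.

Let $\mathbf Y=(e_{\mathbf x_i}-\hat p(\mathbf z))\otimes(e_{\mathbf x_j}-\hat q(\mathbf z))$. Then $\mathbb E\mathbf Y-\Gamma_{ij}=\mathbb E[(p-\hat p)\otimes(q-\hat q)]$, which equals
$$\mathbb E[(p'-\hat p)\otimes(q-\hat q)]+\mathbb E[(p-p')\otimes(q'-\hat q)]+\mathbb E[(p-p')\otimes(q-q')].$$
By (14), every column of the first matrix and every row of the second has norm $\lesssim\zeta$. The third matrix has norm $\lesssim\zeta$ by (15) and Cauchy–Schwarz.

The entries of $\hat p$ and $\hat q$ are bounded, so $\mathbb E\langle\mathbf Y,A\rangle^2\lesssim\|A\|_2^2$ by (3). Lemma 2.5 on the third batch estimates $\|\Gamma_{ij}\|_2$ to within $\lesssim\zeta$. By Lemma 5.3, a threshold succeeds once $\zeta\le e^{-C\lambda d}\tau$. ∎

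## 7 Lower Bounds and Comparison to Related Work

**Theorem 7.1.** *Let $\eta,\tau\le1/20$. Consider models of width at most $1$ with at most one edge, and algorithms that output the graph with probability at least $2/3$.*

*(a) If edges are promised to have $\|W_{ij}\|_\infty\ge\eta$, then $\Omega(k^2\log(nk)/\eta^2)$ samples are necessary.*

*(b) If edges are promised to have $\|W_{ij}\|_2\ge\tau$, then $\Omega(k\sqrt{\log n}/\tau^2)$ samples are necessary.*

*Proof.* We use a mixture argument, as in Paninski (2008). Form $\lfloor k/2\rfloor$ disjoint pairs of symbols. They define $h=\lfloor k/2\rfloor^2$ disjoint $2\times2$ blocks. Let $M_1,\dots,M_h$ carry the pattern $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on one block each, and vanish elsewhere. These matrices are centered and orthogonal, with $\|M_t\|_2^2=4/k^2$.

Let $M$ be a signed sum of distinct $M_t$, and let $\gamma\le1/10$. The density $1+\gamma M(x_i,x_j)$ with respect to the uniform law is a one-edge model of width at most $10\gamma$. Its interaction $W$ is the centering of
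$$\log(1+\gamma M)=\operatorname{artanh}(\gamma)\,M+\tfrac12\log(1-\gamma^2)\,M\circ M.\tag{16}$$
Thus $\langle W,M\rangle\ge\gamma\|M\|_2^2$. This gives $\|W\|_\infty\ge\gamma$ and $\|W\|_2\ge\gamma\|M\|_2$.

An algorithm that succeeds with $m$ samples distinguishes the uniform law from any mixture of such models. The total variation distance between the two laws of the sample is then at least $1/3$, so their $\chi^2$ divergence is at least $4/9$. On the other hand,
$$1+\chi^2=\mathbb E\,(1+\gamma^2\mathbf c)^m,$$
where $\mathbf c$ is the inner product, under the uniform law, of two independent draws of the function $M(x_i,x_j)$. It vanishes when the two pairs of nodes differ.

For (a), take $\gamma=\eta$, a uniform pair of nodes, and a uniform $M_t$. Then
$$\chi^2\le\frac{e^{4m\eta^2/k^2}-1}{h\binom n2}.$$

For (b), take $\gamma=2\tau$, a uniform pair of nodes, and $M=\sum_t\boldsymbol\sigma_tM_t$ with uniform signs. Here $\|M\|_2\ge2/3$, so $\|W\|_2\geq\tau$. Then
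$$\chi^2\le\frac{\cosh(4m\gamma^2/k^2)^h-1}{\binom n2}\le\frac{e^{2m^2\gamma^4/k^2}-1}{\binom n2}.$$
Solving $\chi^2\ge4/9$ for $m$ gives both bounds. ∎

Part (a) with $\eta=3\varepsilon$ shows that Theorem 4.1 is optimal in $n$, $k$ and $\varepsilon$ simultaneously.

The family in part (b) also separates graph recovery from estimation. By (16), flipping one sign changes $W$ on that block only, by $\Theta(\tau^2/k^2)$ in squared norm. It changes the law of one sample by $O(\tau^2/k^2)$ in KL divergence. By Assouad's lemma, the mean squared error of any estimate of $W$ is $\Omega(\tau^2)$ until the sample size reaches $\Omega(k^2/\tau^2)$.

### 7.1 Example: sample complexity comparison

The table fixes the width and the confidence, and omits logarithmic factors. The first row follows the accounting of Wu et al. (2019).

| | All entries to accuracy $\varepsilon$ | Graph, when edges have $\lVert W_{ij}\rVert_2\ge\tau$ |
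|---|---|---|
| Klivans and Meka (2017) | $k^5/\varepsilon^4$ | $k^5/\tau^4$ |
| Wu et al. (2019) | $k^4/\varepsilon^4$ | $k^4/\tau^4$ |
| This paper | $k^2/\varepsilon^2$ | $k/\tau^2$ |
| Lower bound | $k^2/\varepsilon^2$ | $k/\tau^2$ |

Consider a graph of bounded degree whose edges carry the angular or random tables of Section 3. The polynomial-time guarantees for recovering it are
$$m_{\text{prior}}=O\big(k^4\log(nk)\big),\qquad m_{\text{new}}=O\big(k\log(nk)\big).$$

Two refinements remain open. One is the logarithmic gap between Theorems 5.1 and 7.1(b). The other is whether the factor $e^{C\lambda d}$ in Theorem 5.2 can be replaced by $e^{C\lambda}$ in polynomial time.

## A Omitted Proofs from Section 2

We use symmetrization, Massart's lemma, the contraction lemma and McDiarmid's inequality, as in Shalev-Shwartz and Ben-David (2014, Chapter 26).

*Proof of Lemma 2.3.* Since $|\mathcal S|\le n^24^k$, the first claim is Massart's lemma. The expected supremum in Definition 2.2 is unchanged by taking convex hulls, and is additive under sums. For compositions, apply the contraction lemma to the $B$-Lipschitz maps $t\mapsto w_s\psi(t/w_s)$, omitting zero weights. Products follow from $4gg'=(g+g')^2-(g-g')^2$. Finally, $\mathcal U_r\subseteq r\operatorname{conv}\mathcal S$, and $\mathcal G_r$ is obtained from $\mathcal U_r$ by a constant number of these operations. ∎

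*Proof of Lemma 2.4.* Part (a) follows from symmetrization and McDiarmid's inequality, because $k+\log n\le2kL$.

For (b), let $\mathcal N$ be a $1/2$-net of the unit sphere of $(\mathbb R^k,\|\cdot\|)$, with $|\mathcal N|\le5^k$. By symmetrization, the expectation of the supremum is at most
$$\frac4m\,\mathbb E\max_{f\in\mathcal N}\mathbf r_f,\qquad\text{where }\ \mathbf r_f=\sup_{g\in\mathcal G}\sum_{s}\boldsymbol\sigma_sf(\mathbf x_i^s)\,g(\mathbf x^s).$$

Condition on the sample, and let $\mathbf K$ be $k$ times the largest number of occurrences of a symbol at node $i$. Then $\sum_sf(\mathbf x_i^s)^2\le\mathbf K$ for every $f\in\mathcal N$. Each $\mathbf r_f$ has mean at most $B\sqrt{\mathbf K(k+\log n)}$. By bounded differences in the signs, it is sub-Gaussian with variance proxy $B^2\mathbf K$. So the maximum over $\mathcal N$ has mean at most $CB\sqrt{\mathbf K(k+\log n)}$.

By (2) and the Chernoff bound, $\mathbb E\mathbf K\lesssim m+k\log k\lesssim m$. The expected supremum is therefore $\lesssim B\zeta$. Changing one sample changes the supremum by at most $2B\sqrt k/m$, and McDiarmid's inequality completes the proof. ∎

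*Proof of Lemma 2.5.* Split the copies into $\Theta(L)$ groups, each with two halves of size $m'=\Theta(m/L)$. In one group, let $\mathbf t$ be the inner product of the averages of the two halves. Put $\mu=\|\mathbb E\mathbf Y\|_2$ and $s=\sigma\sqrt{k/m'}$.

The covariance operator of $\mathbf Y$ has $k^2$ eigenvalues, each at most $\sigma^2$. Thus $\mathbb E\mathbf t=\mu^2$ and
$$\operatorname{Var}\mathbf t\le\frac{2\sigma^2\mu^2}{m'}+\frac{\sigma^4k^2}{m'^2}\le2\mu^2s^2+s^4.$$
By Chebyshev's inequality, $|\mathbf t-\mu^2|\le4(\mu s+s^2)$ with probability at least $7/8$. Treating the cases $\mu\ge s$ and $\mu<s$ separately, this implies $|\sqrt{\max(\mathbf t,0)}-\mu|\le8s$. The median over the groups has error at most $8s\le C\sigma\zeta$ w.h.p. ∎
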